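# Operator learning with PCA-Net: the cost of principal coordinates

Claude

*Autonomous unpublished manuscript*

**Abstract.** PCA-Net approximates an operator by a neural network acting between empirical principal components. Existing analysis charges PCA only for its projection error. This work identifies a second cost: the encoder cannot detect a rotation of the input space, so the network must store that rotation. The resulting lower bounds hold for fixed, explicit operators and optimally chosen weights. First, for a diagonal linear operator with Gaussian inputs and output eigenvalues $j^{-q}$, a network with $W$ weights and bounded depth, built on $N$ PCA samples, has mean squared error at least of order $W^{1-q}+N^{1-q}+N^{-1}W^{1-q/2}$, up to logarithms. This law is attained for sufficiently smooth inputs. Second, the known size bound $\epsilon^{-1/\alpha}$ for Darcy flow can be improved to $\epsilon^{-1/(\alpha+1)}$, and at polylogarithmic depth no further, up to arbitrarily small losses in the exponent. Third, for the Euler equations with $H^r$ data, size times depth must be nearly $\epsilon^{-2/r}$ in an example where other orthonormal coordinates need only $\epsilon^{-1/r}$.

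## 1. Introduction

Many methods for learning an operator $\Psi^\dagger:\mathcal X\to\mathcal Y$ combine an encoder, a neural network and a decoder. In PCA-Net (Hesthaven and Ubbiali, 2018; Bhattacharya et al., 2021), the encoder and decoder come from principal component analysis of sampled inputs and outputs.

Lanthaler (2023) developed the approximation theory of this architecture. He found two obstacles to efficiency, namely slow decay of the output eigenvalues and the size of general operator classes. He also proved algebraic upper bounds for the Darcy and Navier–Stokes operators. Both upper bounds contain a term quadratic in the latent dimension, caused by dense changes of basis. That work does not decide whether these terms are needed.

Later lower bounds select a hard operator from a large class (Lanthaler and Stuart, 2023; Liu and Shen, 2026; Schaeffer, 2026), or concern noisy observations (Hoang et al., 2026). Empirical PCA continues to enter error estimates through its projection error (Adcock et al., 2026; Schwab et al., 2026). That error depends only on the PCA subspaces, whereas the size of the network depends on their bases. To our knowledge, no lower bound has captured this dependence.

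The contributions of this paper are the following.

- **A third obstacle.** If an operator stretches two $m$-dimensional groups of input directions differently, then the network may have to encode of order $m^2$ bits about the PCA basis (Proposition 2).
- **A trade-off between samples and weights.** This happens even for a diagonal operator, because of sampling noise in the basis. Theorem 4 gives the resulting scaling law, with a matching upper bound for smooth inputs.
- **The optimal exponent for Darcy flow.** Theorem 5 determines the best possible exponents for latent dimension and network size in Lanthaler's Darcy theorem.
- **A quadratic separation for the Euler equations.** Theorem 6 separates PCA from other orthonormal coordinates under the hypotheses of his Navier–Stokes theorem.

Rotation invariance was used by Ng (2004) to bound the sample complexity of learning algorithms. Here it bounds the size of the best network. Our argument combines it with packings of subspaces, as in minimax theory for PCA (Cai et al., 2013), and with the sign-pattern counts of Goldberg and Jerrum (1995) and Bartlett et al. (2019). Other borrowed ideas are credited where they are used.

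### 1.1 Overview

Section 2 defines the architecture and its optimal error. Section 3 states the results and outlines the arguments. Section 4 lists what remains open. Complete proofs are in Appendices A–D.

### 1.2 Notation

The spaces $\mathcal X,\mathcal Y$ are real, separable, infinite-dimensional Hilbert spaces. For an operator $A$, we write $\|A\|$ and $\|A\|_{HS}$ for the operator and Hilbert–Schmidt norms, and $|A|=(A^*A)^{1/2}$. The push-forward of $\mu$ by $O$ is $O_\#\mu$. The symbols $\lesssim,\gtrsim,\sim$ hide constants that depend only on the fixed parameters of the problem. Constants $c,C$ may change between occurrences.

## 2. PCA-Net and its optimal error

**Empirical PCA.** Let $u_1,\dots,u_N\sim\mu$ be independent, and let $(\hat\lambda_j,v_j)$ be the ordered eigenpairs of the Gram matrix $(\langle u_i,u_k\rangle/N)_{i,k}$. The empirical principal components are
$$\hat\phi_j=(N\hat\lambda_j)^{-1/2}\sum_i v_{j,i}u_i\qquad(\hat\lambda_j>0).$$
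The full encoder is $\mathcal E(u)=(\langle u,\hat\phi_j\rangle)_j$, padded with zeros to length $N$. Signs and ties are resolved by a fixed measurable rule applied to the Gram matrix. Hence, for every orthogonal map $O$ of $\mathcal X$,
$$\mathcal E(Ou;\{Ou_i\})=\mathcal E(u;\{u_i\}).\tag{1}$$

The choice of rule is immaterial in our examples. Signs can be absorbed by the network. Ties have probability zero: given the remaining coordinates, the discriminant of the characteristic polynomial is a non-zero polynomial in $N$ coordinates of each sample, and these have a joint density.

**Neural networks.** We use layered ReLU networks with arbitrary real parameters. The size is the number of non-zero weights and biases, and the depth is the number of hidden layers. A PCA-Net applies such a network $\psi$ to the leading components of $\mathcal E(u)$, and expands the result in the empirical principal components of the outputs. As in Lanthaler (2023), only the parameters of $\psi$ are counted.

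**Optimal error.** For integers $N,W,L\ge1$, define the random variable
$$\mathrm{Err}(\mu)=\inf_{\psi,\mathcal D}\ \mathbb E_{u\sim\mu}\|\Psi^\dagger(u)-\mathcal D\psi(\mathcal E(u))\|^2 .$$
The infimum is over networks $\psi:\mathbb R^N\to\mathbb R^N$ of size at most $W$ and depth at most $L$, and over *all* linear isometries $\mathcal D:\mathbb R^N\to\mathcal Y$. Both may depend on the data, on $\mu$ and on $\Psi^\dagger$. Thus $\mathrm{Err}$ is a lower bound for the error of every such PCA-Net, whatever its latent dimensions and however it is trained.

A network of depth greater than its size is constant, so we assume $L\le W$ throughout. Our lower bounds are expressed through
$$S=WL\log(3NW).$$

## 3. Complexity bounds

### 3.1 An obstacle caused by rotations

Let $H\subset\mathcal X$ have dimension $2m$, with a fixed orthonormal basis and orthogonal projection $P_H$. We extend orthogonal maps of $H$ by the identity on $H^\perp$, and call this group $O(H)$.

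**Definition 1.** The space $H$ is an *anisotropic block* for $(\mu,\Psi^\dagger)$, with parameters $\sigma,g>0$, $\kappa\ge0$ and $K\ge1$, if the following hold.

1. For every unit $y\in H$, the variable $\langle u,y\rangle$, $u\sim\mu$, is centred, has variance at least $\sigma^2$, and has sub-Gaussian norm at most $K\sigma$.
2. A linear map $B:H\to\mathcal Y$ sends the basis to orthogonal vectors of lengths $\theta_i\le Kg$, with $\theta_i-\theta_j\ge g$ whenever $i\le m<j$.
3. There are $k\le4$ signs $s_j$ and $\mu$-preserving maps $R_j$, commuting with $O(H)$, such that for every $O\in O(H)$ and $\mu$-almost every $u$,
$$\Big\|\frac1k\sum_{j=1}^k s_j\Psi^\dagger(R_jOu)-BOP_Hu\Big\|\le\kappa g\|P_Hu\|.$$

The last condition says that a finite difference of $\Psi^\dagger$ reveals $B$. The basic choice is $R_1=I$ and $R_2=I-2P_H$, with signs $+,-$.

**Proposition 2.** *Let $H$ be an anisotropic block and let $0<t\le1/10$. There is a finite set $\mathcal O\subset O(H)$, depending only on $t$ and the basis, whose elements satisfy $\|O-I\|\le t$ and for which the following holds. Suppose that*
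$$\kappa\le c_Kt,\qquad m^2\ge C_KWL\log(3NW/t),$$
*and put $\epsilon_*=c_Kt^2m\sigma^2g^2$. Here $c_K,C_K>0$ depend only on $K$.*

*(i) We have*
$$\frac1{|\mathcal O|}\sum_{O\in\mathcal O}\mathbb P[\mathrm{Err}(O_\#\mu)<\epsilon_*]\le4e^{-m^2/16}.$$

*(ii) Suppose also that $\nu_O=(O^{-1})_\#\mu$ satisfies $\nu_O\ll\mu$ and $\int(d\nu_O/d\mu)^2d\mu\le e^\beta$ for all $O\in\mathcal O$, where $(N+C_Km)\beta\le m^2/32$. Then*
$$\mathbb P[\mathrm{Err}(\mu)<\epsilon_*]\le3e^{-m^2/64}.$$

*Sketch of proof.* By (1), rotating the data leaves the encoded inputs unchanged and replaces $B$ by $BO$. An orthonormal decoder preserves inner products, so the outputs of an accurate network determine $|BO|$. There are $e^{cm^2}$ well-separated possibilities, and a small network can produce only a few of them. In (ii), the rotations are so small that $N$ samples carry too little information about them. See Appendix A.

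**Remark 3.** Depth enters only when we count the possible behaviours of a network. If all parameters belong to a fixed set of $2^b$ numbers, there are at most $\exp(CW(b+\log(3NW)))$ networks. The lower bounds of Theorems 4 and 6 then hold at every depth, with $S=W(b+\log(3NW))$.

### 3.2 Trading samples for weights

Let $(\phi_j)$ and $(\phi'_j)$ be orthonormal bases of $\mathcal X$ and $\mathcal Y$. For $1<p<q$ and $q>2$, consider
$$\mu=\mathcal N(0,\Sigma),\qquad\Sigma\phi_j=j^{-p}\phi_j,\qquad\Psi^\dagger\phi_j=j^{(p-q)/2}\phi'_j,\tag{2}$$
with $\Psi^\dagger$ linear. The output eigenvalues are $j^{-q}$. With exact PCA, a diagonal network with $d$ weights has error of order $d^{1-q}$. With empirical PCA, $N\sim d$ samples give projection errors of optimal order (Milbradt and Wahl, 2020). These two economies cannot be achieved together.

**Theorem 4 (Scaling law).** *Assume (2).*

*(a) For all $N,W,L$, with probability at least $1-3e^{-S}$,*
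$$\mathrm{Err}(\mu)\ge c\Big(W^{1-q}+N^{1-q}+\frac{S^{1-q/2}}{N}\Big).$$

*(b) Let $6<q\le2p$ and $\delta\in(0,1)$. For all $N,W$, with probability at least $1-\delta$, some PCA-Net of size at most $W$ and depth one has mean squared error at most*
$$C_\delta\Big(W^{1-q}+N^{1-q}+\frac{W^{1-q/2}}{N}\Big).$$

At bounded depth, the two bounds agree up to a power of $\log(3NW)$.

For example, take $-w''=u$ on $(0,\pi)$ with Dirichlet conditions, $\mathcal X=\mathcal Y=L^2$, and input covariance $(-\partial_x^2)^{-2}$. Then $p=4$ and $q=8$. Up to logarithms, the optimal error at bounded depth is
$$W^{-7}+N^{-7}+N^{-1}W^{-3}.$$
To reach the accuracy of $d$ exact modes with $N\sim d$ samples, one needs about $d^2$ weights. To reach it with $W\sim d$ weights, one needs about $d^4$ samples.

Lanthaler (2023, Section 3.4.1) suggests $N\sim d$ as the natural sample size for Darcy flow. Theorem 4 does not decide that conjecture. It shows that in a model where $N\sim d$ does suffice, the saving in samples squares the size of the network.

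*Sketch of proof.* Part (a) applies Proposition 2(ii) with $m\sim\sqrt S$ and $t\sim\sqrt{m/N}$. For (b), we keep the change of basis dense on the first $\sqrt W$ modes and restrict it to a narrowing band on later modes. See Appendix B.

### 3.3 Darcy flow

Let $D\subset\mathbb R^n$ be a smooth bounded domain and fix $f\in H^{-1}(D)$. Let $\Psi^\dagger(a)=w$ solve
$$-\nabla\cdot(a\nabla w)=f,\qquad w\in\mathcal Y=H^1_0(D),\qquad\|w\|_{\mathcal Y}=\|\nabla w\|_{L^2}.$$
Call a problem *$\alpha$-admissible*, for $\alpha>0$, if it meets the assumptions of Lanthaler (2023, Section 3.4.1). That is, $\mathcal X$ embeds continuously in $L^\infty(D)$, and $\mu$ is the law of
$$a=\bar a+\sum_{\ell\ge1}\gamma_\ell z_\ell\rho_\ell,\qquad|z_\ell|\le1,\qquad0\le\gamma_\ell\lesssim\ell^{-1-\alpha}.\tag{3}$$
The $\rho_\ell$ are orthonormal in $\mathcal X$, and $\sum_\ell\gamma_\ell\|\rho_\ell\|_{L^\infty}<\operatorname{ess\,inf}\bar a$. The $z_\ell$ need not be independent.

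Lanthaler obtains mean squared error $C\epsilon$ with latent dimension $\epsilon^{-1/(2\alpha)-\eta}$, size $\epsilon^{-1/\alpha-\eta}$ and depth $\log^2(1/\epsilon)$, for any $\eta>0$. The optimal exponents result from replacing $\alpha$ by $\alpha+1$.

**Theorem 5.** *(a) Fix an $\alpha$-admissible problem and $\eta>0$. For $\epsilon,\delta\in(0,1/2)$, let*
$$d=\lceil\epsilon^{-1/(2\alpha+2)-\eta}\rceil,\qquad N\ge d\epsilon^{-2}\log(4/\delta).$$
*With probability at least $1-\delta$, there is a PCA-Net with latent dimensions at most $d$, mean squared error at most $C\epsilon$, and*
$$\mathrm{size}(\psi)\le Cd^2\log^3(1/\epsilon),\qquad\mathrm{depth}(\psi)\le C\log^2(1/\epsilon).$$

*(b) For every $D$ and $\alpha$ there is one $\alpha$-admissible problem, with smooth $f$ and independent uniform $z_\ell$, such that for all $N,W,L$,*
$$\mathrm{Err}(\mu)\ge c\,S^{-\alpha-1}\log^{-2n}(3S)$$
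*with probability at least $1-Ce^{-S}$. Moreover, every rank-$d$ orthogonal projection of its outputs has mean squared error at least $c\,d^{-2\alpha-2}\log^{-2n}(3d)$.*

Thus, with polynomially many samples, size times depth must be at least $\epsilon^{-1/(\alpha+1)}$ up to logarithms. This is the square of the optimal latent dimension. Optimality refers to the whole admissible class, since the space $\mathcal X$ in (b) is part of the construction.

*Sketch of proof.* The theorem of Li and Zhang (2026) on holomorphic maps shows that the Kolmogorov widths of the solution set decay with any exponent below $\alpha+1/2$. We gain another half order because the embedding in $L^\infty$ makes the Taylor coefficients Hilbert–Schmidt. We then emulate a fixed-point iteration on $O(d\log d)$ sampled points. This has nearly quadratic cost, whereas the matrix inversion of Kutyniok et al. (2022) has cubic cost. For (b), we rotate the $\rho_\ell$ independently within dyadic blocks. See Appendix C.

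### 3.4 Euler equations

Let $\Psi^\dagger$ be the time-$T$ solution map of the incompressible Euler equations on $\mathbb T^2$, with $\mathcal X=\mathcal Y=L^2$. This is the zero-viscosity case of Lanthaler (2023, Section 3.4.2). His size bound for bounded $H^r$ data is
$$\epsilon^{-1/r-1/2}\log^2(1/\epsilon)+\epsilon^{-2/r}.$$
The second term comes from the changes of basis. Slow eigenvalue decay can force a size of at most order $\epsilon^{-1/r}$ here.

**Theorem 6.** *Fix $M,T>0$ and an integer $r\ge3$. There is a measure $\mu$ on divergence-free fields with $\|u\|_{H^r}\le M$ that has both of the following properties.*

*(a) For all $N,W,L$, with probability at least $1-4e^{-S}$,*
$$\mathrm{Err}(\mu)\ge c\,S^{-r/2}\log^{-4r-2}(3S).$$

*(b) With a fixed orthonormal system as encoder and decoder, a network of depth one and size $Cd$ has mean squared error at most $Cd^{-r}$, for every $d$.*

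By Remark 3, the term $\epsilon^{-2/r}$ is necessary at every depth, up to logarithms, for polynomially many samples and weights of logarithmic precision.

*Sketch of proof.* The inputs are sums of disjoint steady vortices, with or without a constant drift. The drift acts by $+1$ on half of the vortex modes and by $-1$ on the other half. The input law is rotation invariant within each scale, so PCA cannot separate the two halves. See Appendix D.

## 4. Conclusion

Accurate PCA subspaces do not guarantee a small network. The bases themselves can square the required size, even for a linear diagonal operator. These bounds concern PCA encoders combined with orthonormal decoders. They do not apply if the change of basis is absorbed into a general linear encoder or decoder whose entries are not counted.

Two gaps remain. Theorem 4(a) is matched only for $6<q\le2p$. For the Euler equations, we do not determine whether the time-stepping term in the known upper bound is necessary.

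## Appendix A. The general lower bound

### A.1 Counting networks

**Lemma 7.** *Fix $J$ points $\xi_i\in\mathbb R^N$ and $J$ affine functions of $(\psi(\xi_1),\dots,\psi(\xi_J))$. As $\psi:\mathbb R^N\to\mathbb R^N$ ranges over networks of size at most $W$ and depth at most $L$, these functions take at most $\exp(CWL\log(3NWJ))$ sign patterns in $\{-,0,+\}^J$.*

*Proof.* Delete hidden units whose bias and incoming weights all vanish. At most $W$ hidden units remain. There are then at most $\exp(CW\log(3NW))$ choices of depth, widths and positions of the parameters. Fix one.

We use the following form of Warren's bound (Goldberg and Jerrum, 1995): $J'\ge W$ polynomials of degree at most $D$ in $W$ variables have at most $(8eDJ'/W)^W$ sign patterns.

Partition the parameter space successively by the signs of the pre-activations in each layer, at all the points $\xi_i$. On each cell, the pre-activations of the next layer are at most $WJ$ polynomials of degree at most $L+1$. The same holds for the affine functions at the last stage. The number of final cells is therefore at most $(8e(L+1)J)^{W(L+1)}$. ∎

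### A.2 Proof of Proposition 2

**Step 1: (Separated rotations)** For an absolute constant $C_0$, at least half of all matrices $Z\in\{\pm1\}^{m\times m}$ satisfy $\|Z\|\le C_0\sqrt m$ (Vershynin, 2018, Theorem 4.4.5). By Hoeffding's inequality, a Hamming ball of radius $m^2/4$ contains a fraction at most $e^{-m^2/8}$ of all sign matrices. We can thus choose at least $\frac12e^{m^2/8}$ matrices that obey the norm bound and are at mutual Hilbert–Schmidt distance at least $m$. Let $\mathcal O$ consist of the corresponding rotations
$$O=e^\Omega,\qquad\Omega=\frac{t}{C_0\sqrt m}\begin{pmatrix}0&Z\\-Z^T&0\end{pmatrix}.$$
Then $\|O-I\|\le\|\Omega\|\le t$.

Let $P$ project onto the first $m$ basis vectors, and expand $e^{-\Omega}Pe^\Omega$ in iterated commutators. The linear term satisfies $\|[P,\Omega-\Omega']\|_{HS}=\|\Omega-\Omega'\|_{HS}$. On $\{\|\Omega\|\le t\}$, the sum of the higher terms has Hilbert–Schmidt Lipschitz constant at most
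$$\sum_{j\ge2}\frac{j2^jt^{j-1}}{j!}=2(e^{2t}-1)<\frac12 .$$
Hence $\|O^TPO-O'^TPO'\|_{HS}\ge c_0t\sqrt m$ for distinct choices of $Z$, with $c_0$ absolute.

Put $\Theta=|B|=\mathrm{diag}(\theta_i)$ and $Q=O'O^T$. By the gap condition,
$$\|Q\Theta-\Theta Q\|_{HS}^2=\sum_{i,j}Q_{ij}^2(\theta_i-\theta_j)^2\ge g^2\|QP-PQ\|_{HS}^2 .$$
Since $|BO|=O^T\Theta O$, distinct $O,O'\in\mathcal O$ satisfy
$$\big\||BO|-|BO'|\big\|_{HS}\ge8\varrho,\qquad\varrho:=c_0gt\sqrt m/8.\tag{4}$$

**Step 2: (Test points)** Add $N'$ further samples $u'_i$ to the $N$ PCA samples, and let $X$ be the $2m\times N'$ matrix with columns $P_Hu'_i$. Take $N'$ to be a large multiple of $m$, depending only on $K$. The singular value estimate for independent isotropic sub-Gaussian vectors (Vershynin, 2018, Theorem 4.6.1), applied after whitening, shows that under $\mu$,
$$\tfrac12\sigma\sqrt{N'}\le s_{\min}(X)\le s_{\max}(X)\le CK\sigma\sqrt{N'}\tag{5}$$
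with probability at least $3/4$.

Let $E_O$ be the set of samples for which (5) holds and some pair $(\psi,\mathcal D)$ allowed in $\mathrm{Err}$ satisfies
$$\frac1{kN'}\sum_{i,j}\big\|\Psi^\dagger(OR_ju'_i)-\mathcal D\psi(\mathcal E(R_ju'_i))\big\|^2<4\epsilon_*.\tag{6}$$
Here $\mathcal E$ is built from $u_1,\dots,u_N$ and does not depend on $O$.

Draw all samples from $\nu$, where $\nu=\mu$ or $\nu=\nu_O$. Each $R_j$ preserves $\nu$, and (5) has the same probability in both cases. By (1), the left side of (6) is an unbiased test error for the problem $O_\#\nu$ with PCA samples $Ou_1,\dots,Ou_N$. If these samples give $\mathrm{Err}(O_\#\nu)<\epsilon_*$, then Markov's inequality gives (6) with conditional probability at least $3/4$. Therefore
$$\mathbb P_\nu(E_O)\ge\tfrac12\,\mathbb P[\mathrm{Err}(O_\#\nu)<\epsilon_*].\tag{7}$$

**Step 3: (Few rotations fit one sample)** Fix a sample for which condition 3 of Definition 1 holds at all test points and all $O\in\mathcal O$. Suppose it lies in $E_O$, with witness $(\psi,\mathcal D)$. Let $Y$ have columns $k^{-1}\sum_js_j\psi(\mathcal E(R_ju'_i))$, and put $A_\psi=YX^+$, where $X^+$ is the pseudoinverse. Condition 3 and (6) give
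$$\|\mathcal DY-BOX\|_{HS}\le2\sqrt{N'\epsilon_*}+\kappa g\|X\|_{HS}.$$
Multiply by $X^+$ and use (5). For small enough $c_K$,
$$\|\mathcal DA_\psi-BO\|_{HS}\le4\sqrt{\epsilon_*}/\sigma+CK\kappa g\sqrt m\le\varrho .$$
The inequality of Araki and Yamagami (1981) states that $\||A|-|A'|\|_{HS}\le\sqrt2\|A-A'\|_{HS}$. Since $\mathcal D$ is an isometry, it yields
$$\big\||A_\psi|-|BO|\big\|_{HS}\le\sqrt2\varrho.\tag{8}$$

The $2mN$ entries of $A_\psi$ are fixed linear functions of the values of $\psi$ at $kN'$ fixed points. For a witness they are bounded by $Kg+\varrho$. Compare each entry with a grid of spacing $\varrho/\sqrt{2mN}$ covering this range. The number of comparisons is $O_K((mN)^{3/2}/t)$.

If witnesses for $O$ and $O'$ agree in all comparisons, their matrices are within $\varrho$ in Hilbert–Schmidt norm. By (8) and the same inequality, $|BO|$ and $|BO'|$ are then within $3\sqrt2\varrho$. By (4), $O=O'$. Lemma 7 now gives
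$$\#\{O:\text{the sample lies in }E_O\}\le\exp\big(C'_KWL\log(3NWm/t)\big).$$

Write $S_t=WL\log(3NW/t)$ and $y=m^2/S_t\ge C_K$. Since $L\le W$, we have $\log S_t\le3\log(3NW/t)$. The exponent is thus at most $C'_KS_t(4+\log y)$, which is at most $m^2/16$ for large $C_K$. Taking expectations,
$$\frac1{|\mathcal O|}\sum_O\mathbb P_\mu(E_O)\le2e^{-m^2/16}.\tag{9}$$

**Step 4: (Conclusion)** Part (i) follows from (7) with $\nu=\mu$ and (9). For (ii), take $C_K\ge N'/m$ and choose $O$ with $\mathbb P_\mu(E_O)\le2e^{-m^2/16}$. By Cauchy–Schwarz,
$$\mathbb P_{\nu_O}(E_O)\le e^{(N+N')\beta/2}\,\mathbb P_\mu(E_O)^{1/2}\le\sqrt2\,e^{-m^2/64}.$$
Apply (7) with $\nu=\nu_O$, for which $O_\#\nu=\mu$. ∎

## Appendix B. Proofs for the scaling law

### B.1 Proof of Theorem 4(a)

The decoded outputs lie in a subspace of dimension at most $\min(W,N)$. Hence
$$\mathrm{Err}(\mu)\ge\sum_{j>\min(W,N)}j^{-q}\gtrsim W^{1-q}+N^{1-q}.$$
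Let $m=\lceil C_1\sqrt S\rceil$, with $C_1\ge8$ chosen below. If $N<m$, then $S^{1-q/2}/N\lesssim N^{1-q}$ and we are done. Assume $N\ge m$.

Let $H$ be spanned by the $\phi_j$ with $j\in(m,2m]\cup(3m,4m]$, and let $B=\Psi^\dagger|_H$. With the basic choice of $R_1,R_2$, this is an anisotropic block with
$$\sigma^2=(4m)^{-p},\qquad g\sim m^{(p-q)/2},\qquad\kappa=0,\qquad K=K(p,q).$$

Take $t=c_1\sqrt{m/N}$ with $c_1$ small. The covariance $\Gamma=\Sigma|_H$ has condition number at most $4^p$. So $F=\Gamma^{-1/2}O^T\Gamma O\Gamma^{-1/2}-I$ satisfies $\|F\|\le2\cdot4^pt\le1/2$. The measures $\mu$ and $\nu_O$ differ only in their independent Gaussian components on $H$, and direct integration gives
$$\int(d\nu_O/d\mu)^2d\mu=\det(I-F^2)^{-1/2}\le e^{Cmt^2}.$$
Choose $c_1$ so small that $(N+C_Km)Cmt^2\le m^2/32$. This choice is independent of $C_1$. Since $t\ge c_1N^{-1/2}$, we can then choose $C_1$ so that $m^2\ge C_KWL\log(3NW/t)$. Proposition 2(ii) gives
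$$\mathrm{Err}(\mu)\gtrsim\frac mN\,m^{1-q}\sim\frac{S^{1-q/2}}N$$
outside an event of probability $3e^{-m^2/64}\le3e^{-S}$. ∎

### B.2 A sparse change of basis

Fix integers $1\le m\le d$. Let $\ell$ range over the numbers $m,2m,4m,\dots$ below $2d$. Put $G_m=\{1,\dots,m\}$, and $G_\ell=\{j:\ell/2<j\le\ell\}$ for $\ell>m$. These groups cover $\{1,\dots,d\}$. The next proof uses the comparison of regularized covariances from Rudi et al. (2013).

**Lemma 8.** *Let $s>1$, $\zeta>0$ and $\delta\in(0,1)$. Draw $N$ samples from $\mathcal N(0,\Sigma)$, where $\Sigma\phi_j=j^{-s}\phi_j$, and assume $d\le c(s,\delta)N$. There are a data-dependent operator $T$ with $\|T\|\le3$ and an event $\mathcal A$ of probability at least $1-\delta$ with these properties.*

*(a) On $\mathcal A$, the vectors $T\phi_1,\dots,T\phi_d$ are combinations of the empirical principal components of index at most $32d$, with $O(m^2+d)$ non-zero coefficients in total.*

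*(b) The residuals $r_j=\phi_j-T\phi_j$ satisfy*
$$\mathbb E\Big[1_{\mathcal A}\sum_{j\in G_\ell}j^{-s}\langle r_j,(\Sigma+\ell^{-s})r_j\rangle\Big]\lesssim\frac{\ell^{2-2s}}N\Big(\frac\ell m\Big)^{4+2\zeta}.$$

*Proof.* Write $\lambda_j=j^{-s}$, and let $(\hat\lambda_i,\hat\phi_i)$ be a complete eigensystem of the empirical covariance $\hat\Sigma$, including its kernel. Define
$$h(j)=\lceil m(m/j)^{1+\zeta}\rceil,\qquad j_1=m,\qquad j_{k+1}=j_k+h(j_k)\le2j_k .$$
Partition $(0,\infty)$ into $I_1=[m^{-s},\infty)$ and $I_k=[j_k^{-s},j_{k-1}^{-s})$ for $k\ge2$. Set
$$T=\sum_{|k-k'|\le1}1_{I_{k'}}(\hat\Sigma)\,1_{I_k}(\Sigma).$$
For each of the three values of $k-k'$, the corresponding sum is a contraction. Thus $\|T\|\le3$. Call a pair $(i,j)$ *kept* if $\hat\lambda_i$ and $\lambda_j$ lie in equal or adjacent intervals, and *dropped* otherwise. Then $r_j$ is the sum of $\langle\hat\phi_i,\phi_j\rangle\hat\phi_i$ over the dropped pairs.

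For $\tau>0$, put
$$\Delta_\tau=(\Sigma+\tau)^{-1/2}(\hat\Sigma-\Sigma)(\Sigma+\tau)^{-1/2}.$$
This is the sampling error of the Gaussian covariance $\Gamma_\tau=\Sigma(\Sigma+\tau)^{-1}$, which has norm at most one and trace $O(\tau^{-1/s})$. The theorem of Koltchinskii and Lounici (2017) and a direct fourth-moment computation give, respectively,
$$\mathbb E\|\Delta_\tau\|\lesssim\sqrt{\frac{\operatorname{tr}\Gamma_\tau}N}+\frac{\operatorname{tr}\Gamma_\tau}N,\qquad\mathbb E\|\Delta_\tau\|_{HS}^2\le\frac{2(\operatorname{tr}\Gamma_\tau)^2}N.\tag{10}$$
Let $\tau_0=\frac12(8d)^{-s}$ and $\mathcal A=\{\|\Delta_{\tau_0}\|\le1/2\}$. By Markov's inequality, $\mathbb P(\mathcal A)\ge1-\delta$. On $\mathcal A$,
$$\tfrac12(\Sigma+\tau)\preceq\hat\Sigma+\tau\preceq2(\Sigma+\tau)\qquad(\tau\ge\tau_0).\tag{11}$$

To prove (a), let $(i,j)$ be kept, with $j\in G_\ell$. Then $\hat\lambda_i\ge(4\ell)^{-s}$. Since (11) gives $\hat\lambda_i\le2\lambda_i+\tau_0$, we obtain $i\le16\ell$. Each such $i$ is paired with $O(h(\ell))$ indices in $G_\ell$. The total is $O(\sum_\ell\ell h(\ell))=O(m^2+d)$.

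To prove (b), put $\tau=\ell^{-s}$ and $\vartheta=(m/\ell)^{2+\zeta}$. For a dropped pair with $j\in G_\ell$, a whole interval adjacent to that of $\lambda_j$ separates the two eigenvalues. Hence $|\hat\lambda_i-\lambda_j|\gtrsim\vartheta\max(\hat\lambda_i,\lambda_j)$. If $\ell=m$, then $\hat\lambda_i\le\tau\le\lambda_j$. If $\ell>m$, then $\lambda_j\sim\tau$. In either case,
$$\lambda_j(\hat\lambda_i+\tau)\lesssim\frac{\tau^2}{\vartheta^2}\,\frac{(\hat\lambda_i-\lambda_j)^2}{(\hat\lambda_i+\tau)(\lambda_j+\tau)}.$$
Multiply by $\langle\hat\phi_i,\phi_j\rangle^2$ and sum over dropped pairs, using
$$(\hat\lambda_i-\lambda_j)\langle\hat\phi_i,\phi_j\rangle=\langle\hat\phi_i,(\hat\Sigma-\Sigma)\phi_j\rangle.$$
Applying (11) on both sides, we obtain on $\mathcal A$
$$\sum_{j\in G_\ell}\lambda_j\langle r_j,(\Sigma+\tau)r_j\rangle\lesssim\tau^2\vartheta^{-2}\|\Delta_\tau\|_{HS}^2.$$
The second estimate in (10) completes the proof. ∎

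### B.3 Proof of Theorem 4(b)

Put $d=\lfloor c\min(W,N)\rfloor$ and $m=\min(d,\lfloor\sqrt{cW}\rfloor)$, with $c>0$ small. If $d=0$, the zero network suffices. Otherwise take $\zeta=(q-6)/4$ and apply Lemma 8 twice, with $\delta/3$ in place of $\delta$. The inputs, with $s=p$, give $T,r_j$. The outputs, with $s=q$, give $T',r'_j$.

With $b_j=j^{(p-q)/2}$, define
$$\Psi(u)=\sum_{j\le d}b_j\langle u,T\phi_j\rangle\,T'\phi'_j .$$
In empirical PCA coordinates, this is a product of two matrices with $O(m^2+d)$ non-zero entries. The identity $x=x_+-(-x)_+$ turns it into a network of depth one, of size at most $W$ for small $c$. Its error is
$$\Psi^\dagger u-\Psi(u)=\sum_{j>d}b_j\langle u,\phi_j\rangle\phi'_j+\sum_{j\le d}b_j\langle u,\phi_j\rangle r'_j+T'\sum_{j\le d}b_j\langle u,r_j\rangle\phi'_j .$$
Therefore
$$\mathbb E_u\|\Psi^\dagger u-\Psi(u)\|^2\lesssim d^{1-q}+\sum_{j\le d}j^{-q}\|r'_j\|^2+\sum_{j\le d}j^{p-q}\langle r_j,\Sigma r_j\rangle .$$
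Since $q\le2p$, we have $j^{p-q}\le\ell^{2p-q}j^{-p}$ on $G_\ell$. By Lemma 8(b), the two sums, restricted to the two good events, have expectation at most
$$\frac CN\sum_\ell\ell^{2-q}(\ell/m)^{4+2\zeta}\lesssim\frac{m^{2-q}}N,$$
because $6+2\zeta<q$. Finally, $m^{2-q}/N\lesssim d^{1-q}+W^{1-q/2}/N$. Markov's inequality gives the claim. ∎

## Appendix C. Proofs for Darcy flow

Write $v(a)=\nabla\Psi^\dagger(a)$. Identify $\mathcal Y$ with $\nabla H^1_0(D)\subset L^2(D;\mathbb R^n)$, and let $\Pi$ be the orthogonal projection onto it. Unlabelled norms of functions are $L^2$ norms. All coefficients of the form (3) obey common bounds $0<a_-\le a\le a_+$.

Apply the embedding $\mathcal X\subset L^\infty$ to rational combinations of an orthonormal basis. This gives a measurable family $k_x\in\mathcal X$ such that, almost everywhere,
$$h(x)=\langle h,k_x\rangle_{\mathcal X},\qquad\sum_\ell\rho_\ell(x)^2\le\|k_x\|_{\mathcal X}^2\le C_\infty^2.\tag{12}$$

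### C.1 Widths of the solution set

**Lemma 9.** *There is $V\in L^2(D)$ with $|v(a)|\le V$ for all $a$ of the form (3). For every $\beta<\alpha+1$ and every $d$, there is a space $F\subset L^2(D;\mathbb R^n)$ of dimension at most $d$ such that, for all such $a$,*
$$\operatorname{dist}(v(a),F)+\operatorname{dist}(av(a),F)\le C_\beta d^{-\beta}.$$

*Proof.* We localize as in Cohen and DeVore (2016). Fix $s\in(1/2,\alpha+1/2)$ and $\eta>0$. Put $A=2\max(1,C_\infty/a_-)$ and $\Lambda=2\sum_\ell\ell^{-1-\eta}$. The coefficient set is compact in the metric given by $\|\sum c_\ell\rho_\ell\|_s^2=\sum\ell^{2s}c_\ell^2$. Cover it by finitely many balls of radius $1/(2A\Lambda^s)$ centred in the set. It suffices to treat one ball, with centre $a_0$.

Let $Gy\in\mathcal Y$ solve $\Pi(a_0Gy)=-\Pi y$, so that $\|G\|\le1/a_-$. For $a=a_0+h$ with $h=\sum c_\ell\rho_\ell$, we have $v(a)=v(a_0)+G(hv(a))$. Expand the Neumann series over finite words $\omega=(\ell_1,\dots,\ell_j)$:
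$$v(a)=\sum_\omega c_\omega t_\omega,\qquad c_\omega=\prod_ic_{\ell_i},\qquad t_\emptyset=v(a_0),\qquad t_{(\ell,\omega)}=G(\rho_\ell t_\omega).$$
By (12), $\sum_\ell\|t_{(\ell,\omega)}\|^2\le(A/2)^2\|t_\omega\|^2$. Hence $\sum_\omega A^{-2|\omega|}\|t_\omega\|^2<\infty$. The coefficients $a_0t_{(\ell,\omega)}+\rho_\ell t_\omega$ of $av(a)$ have the same property. Thus
$$(v(a),av(a))=\mathcal T\hat c,\qquad\hat c_\omega=A^{|\omega|}c_\omega,$$
for a fixed Hilbert–Schmidt operator $\mathcal T$ on square-summable sequences indexed by words.

Put $\pi(\omega)=\prod_i(\Lambda\ell_i)\ge1$. Summing geometric series gives
$$\sum_\omega\pi(\omega)^{2s}\hat c_\omega^2=\sum_{j\ge0}(A\Lambda^s\|h\|_s)^{2j}\le2,\qquad\sum_\omega\pi(\omega)^{-1-\eta}\le2 .$$
By Cauchy–Schwarz, the expansions converge absolutely and we may take $V^2=2\sum_\omega A^{-2|\omega|}|t_\omega|^2$.

For an integer $R\ge1$, at most $2R^{1+\eta}$ words have $\pi(\omega)\le R$. The restriction of $\hat c$ to the other words has norm at most $\sqrt2R^{-s}$. Truncating the singular value decomposition gives $\mathcal T_R$ of rank at most $R$, with $\|\mathcal T-\mathcal T_R\|\le\|\mathcal T\|_{HS}R^{-1/2}$.

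The columns of $\mathcal T$ with $\pi(\omega)\le R$, together with the range of $\mathcal T_R$, therefore approximate $\mathcal T\hat c$ within $CR^{-s-1/2}$. Their components span a space of dimension $O(R^{1+\eta})$. Choose $s$ and $\eta$ with $(s+1/2)/(1+\eta)\ge\beta$. ∎

### C.2 Proof of Theorem 5(a)

**Step 1: (PCA errors)** Choose $\beta<\alpha+1$, depending only on $\alpha$ and $\eta$, with $d^{-2\beta}\le\epsilon$. Take $F$ from Lemma 9.

We use two estimates from Lanthaler (2023, Appendix A). The excess projection error of empirical PCA is at most $\sqrt{2d}\|\Sigma-\hat\Sigma\|_{HS}$. For bounded data and $N\ge\log(4/\delta)$, we have $\|\Sigma-\hat\Sigma\|_{HS}\le C\sqrt{\log(4/\delta)/N}$ with probability at least $1-\delta/2$. Fix data for which the latter holds for both inputs and outputs. Since $\Pi F$ approximates the outputs, the mean squared output projection error is $O(\epsilon)$.

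Let $\hat P$ be the input PCA projection. By (3), the input eigenvalues satisfy $\sum_{j>k}\lambda_j\lesssim k^{-2\alpha-1}$, and hence $\lambda_{d+1}\lesssim d^{-2\alpha-2}$. By (12) and Weyl's inequality, for almost every $x$,
$$\mathbb E_a|(a-\hat Pa)(x)|^2\le C_\infty^2\|(I-\hat P)\Sigma(I-\hat P)\|\le C_\infty^2(\lambda_{d+1}+2\|\Sigma-\hat\Sigma\|)\lesssim\epsilon .$$
Put $b=1-a/a_+$, which takes values in $[0,\theta]$ with $\theta=1-a_-/a_+<1$. Let $\tilde b$ be the pointwise truncation of $1-\hat Pa/a_+$ to $[0,\theta]$. Using $|v|\le V$, we obtain
$$\mathbb E_a\|(b-\tilde b)v\|^2\lesssim\epsilon.\tag{13}$$

**Step 2: (A sampled iteration)** We use the fixed-point formulation familiar from Moulinec and Suquet (1998). In the spirit of Barrault et al. (2004), we evaluate it at only a few points.

With $v_0=\nabla(-\Delta)^{-1}f/a_+$, the equation reads $v=v_0+\Pi(bv)$. Let $y_*$ be the orthogonal projection of $bv$ onto $F$, so that $\|bv-y_*\|^2\lesssim\epsilon$. The residual
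$$e=y_*-\tilde b(v_0+\Pi y_*)=(y_*-bv)+(b-\tilde b)v+\tilde b\,\Pi(bv-y_*)$$
satisfies $\mathbb E_a\|e\|^2\lesssim\epsilon$ by (13).

Let $\chi_1,\dots,\chi_{d'}$ be an orthonormal basis for the span of the constants and the scalar components of $F+\Pi F+\mathbb Rv_0$. Then $d'\lesssim d$. Following Cohen and Migliorati (2017), draw $J$ independent points $x_j$ from the density $\varpi=d'^{-1}\sum\chi_i^2$, and put
$$\|y\|_J^2=\frac1J\sum_j\frac{|y(x_j)|^2}{\varpi(x_j)}.$$
Fix $\lambda>1$ with $\theta\lambda^2<1$. For $J\sim d\log(2d)$ with a large constant, the matrix Chernoff bound gives, with probability at least $3/4$,
$$\lambda^{-1}\|y\|\le\|y\|_J\le\lambda\|y\|\qquad\text{on }F+\Pi F+\mathbb Rv_0 .$$
Also, $\mathbb E\|y\|_J^2\le\|y\|^2$ for every $y\in L^2$. By Fubini and Markov, we can fix points for which the norm equivalence holds and $\mathbb E_a\|e\|_J^2\lesssim\epsilon$.

Let $Q$ be the least-squares projection onto $F$ in $\|\cdot\|_J$. Then $\|Qy\|\le\lambda\|y\|_J$. Consequently
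$$\Phi(y)=Q[\tilde b(v_0+\Pi y)]$$
is a contraction of $F$ with constant $\theta\lambda^2$, and $\|\Phi(y_*)-y_*\|\le\lambda\|e\|_J$. Starting from zero, $O(\log(1/\epsilon))$ iterations produce $y$ with $\|y-y_*\|\lesssim\|e\|_J+\sqrt\epsilon$. This remains true if every step is perturbed by $O(\sqrt\epsilon)$. In that case too, the iterates stay uniformly bounded and
$$\mathbb E_a\|v-(v_0+\Pi y)\|^2\lesssim\epsilon.\tag{14}$$

**Step 3: (The network)** The values $\tilde b(x_j)$ are truncated affine functions of the encoded input. They are computed exactly with $O(Jd)$ weights, and then carried through the layers.

Use orthonormal coordinates on $F$. One iteration consists of an affine map to the weighted point values, $nJ$ products of bounded numbers, and a linear map of norm at most $\lambda$. A product of bounded numbers can be approximated within $\sqrt{\epsilon/J}$ by a network of size and depth $O(\log(J/\epsilon))$ (Yarotsky, 2017). One step, with error $O(\sqrt\epsilon)$, therefore has size $O(J^2+J\log(1/\epsilon))$ and depth $O(\log(1/\epsilon))$.

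A final affine layer returns the output PCA coordinates of $v_0+\Pi y$. The error bound follows from (14) and Step 1. The size and depth bounds follow by summing over the iterations. ∎

### C.3 Proof of Theorem 5(b)

**Step 1: (Construction)** Choose a cube compactly contained in $D$, and $w_0\in C_c^\infty(D)$ with $w_0=x_1$ on that cube. Put $f=-\Delta w_0$.

For $k\ge1$, let $m_k=2^k$. Inside the cube, place $m_k$ cubes of side $\ell_k\sim k^{-2}m_k^{-1/n}$ and $m_k$ cubes of side $\ell_k/2$, all disjoint. This is possible because generation $k$ fits in a cube of side $ck^{-2}$.

Fix a non-zero $\varphi\in C_c^\infty((0,1)^n)$. To a cube with corner $y$ and side $\ell$, attach the function $(\Delta\varphi)((x-y)/\ell)$. Denote the functions of generation $k$ by $\chi_{k,1},\dots,\chi_{k,2m_k}$, larger cubes first, and their span by $H_k$. Let $\mathcal X$ be the Hilbert space with orthonormal basis $\{1\}\cup\{\chi_{k,i}\}$. It embeds in $L^\infty$ because the supports are disjoint.

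For a sequence $\mathbf O=(O_k)$ with $O_k\in O(H_k)$, let $\mu_{\mathbf O}$ be the law of
$$a=1+\gamma\sum_km_k^{-1-\alpha}\sum_{i=1}^{2m_k}z_{k,i}\,O_k\chi_{k,i},$$
where the $z_{k,i}$ are independent and uniform on $[-1,1]$. For small $\gamma>0$, every $\mu_{\mathbf O}$ is $\alpha$-admissible.

**Step 2: (Linearization)** The $k$th summand of $a-1$ has $\mathcal X$-norm at most $\sqrt2\gamma m_k^{-1/2-\alpha}$. Its $C^{1/2}$-norm is therefore at most
$$C\gamma m_k^{-1/2-\alpha}\ell_k^{-1/2}\le C\gamma k\,m_k^{-\alpha}.$$
Thus $\|a-1\|_{C^{1/2}}\le C\gamma$, uniformly in $\mathbf O$. Apply the $C^{1,1/2}$ estimate for divergence-form equations (Gilbarg and Trudinger, 2001, Theorems 8.16, 8.33 and 8.34) to
$$-\nabla\cdot(a\nabla(w-w_0))=\nabla\cdot((a-1)\nabla w_0).$$
It gives $\|v(a)-\nabla w_0\|_{L^\infty}\le C\gamma$.

Let $a,a'$ be two such coefficients, with $h=a-a'\in H_k$, and put $e=v(a)-v(a')$. Then $\Pi(ae)=-\Pi(hv(a'))$, so $\|e\|\lesssim\|h\|$. Define $Bh=-\Pi(h\nabla w_0)$. We obtain
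$$\|e-Bh\|=\big\|\Pi\big((a-1)e+h(v(a')-\nabla w_0)\big)\big\|\le C\gamma\|h\|.\tag{15}$$

For compactly supported smooth $\phi$, the fields $(\Delta\phi)\mathbf e_1$ and $\nabla\partial_1\phi$ have the same divergence. Hence $B$ maps $(\Delta\varphi)((x-y)/\ell)$ to $-(\nabla\partial_1\varphi)((x-y)/\ell)$. These images have disjoint supports and norms $\ell^{n/2}\|\nabla\partial_1\varphi\|>0$.

On $H_k$ we have $\|h\|\sim\ell_k^{n/2}\|h\|_{\mathcal X}$. By (15), $H_k$ is an anisotropic block, with the basic choice of $R_1,R_2$ and with
$$\sigma^2=\tfrac13\gamma^2m_k^{-2-2\alpha},\qquad g^2\sim k^{-2n}m_k^{-1},\qquad\kappa\le C\gamma,\qquad K=K(n).$$
Take $t=1/10$, and fix $\gamma$ so small that $\kappa\le c_Kt$. The threshold in Proposition 2 is then $\epsilon_k\sim k^{-2n}m_k^{-2-2\alpha}$.

**Step 3: (One measure for all budgets)** Choose the $O_k$ independently and uniformly from the sets in Proposition 2. Let $\mathcal B_k$ consist of the triples $(N,W,L)$ with $C_1S\le m_k^2$, where $C_1\ge100$ is large enough for that proposition to apply. Then $|\mathcal B_k|\le m_k^4e^{m_k^2/100}$. Condition on all rotations except $O_k$ and apply part (i). This gives
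$$\mathbb E_{\mathbf O}\sum_k\sum_{(N,W,L)\in\mathcal B_k}e^{m_k^2/32}\,\mathbb P[\mathrm{Err}(\mu_{\mathbf O})<\epsilon_k]\le4\sum_km_k^4e^{m_k^2(1/100-1/32)}<\infty .$$
Fix $\mathbf O$ for which the double sum is finite. For any triple, take the least $k$ such that it lies in $\mathcal B_k$. Then $m_k^2\sim S$, and $\mathrm{Err}(\mu_{\mathbf O})\ge\epsilon_k$ outside an event of probability $Ce^{-S}$. This proves the first claim.

Finally, let $P$ be an orthogonal projection on $\mathcal Y$ of rank at most $m_k$. All $2m_k$ singular values of $B$ are comparable to $g$, so $\|(I-P)B\|_{HS}\gtrsim g\sqrt{m_k}$. Apply $I-P$ to $\frac12(\Psi^\dagger(a)-\Psi^\dagger(R_2a))$. If $\gamma$ was chosen small enough,
$$\big(\mathbb E\|(I-P)\Psi^\dagger(a)\|^2\big)^{1/2}\ge\sigma\|(I-P)B\|_{HS}-\kappa g\sigma\sqrt{2m_k}\gtrsim\sqrt{\epsilon_k}.$$
Choosing $d\le m_k\le2d$ proves the second claim. ∎

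## Appendix D. Proof of Theorem 6

Let $\mathbb T^2=(\mathbb R/2\pi\mathbb Z)^2$. Choose an integer $J$ so large that the constant field $U=(\pi/(JT),0)$ has $H^r$-norm at most $M/2$. Let $\tau$ be translation by $TU$.

In the strip $0<x_1<\pi/J$, place disjoint discs, with $m_k=2^k$ discs of radius $\ell_k\sim k^{-2}m_k^{-1/2}$ for each $k\ge1$. On each disc put a rescaled copy of $\nabla^\perp\varphi$, where $\varphi$ is a fixed non-zero radial bump function. Extend this vortex $2\pi/J$-periodically in $x_1$ and call it $V$. Then $\tau^2V=V$, and all the fields $V,\tau V$ have disjoint supports and zero mean.

Let $H_k$ have as its orthonormal basis the normalized fields $V+\tau V$ of generation $k$, followed by the normalized fields $V-\tau V$. Let $\mu$ be the law of
$$u=\xi U+v,\qquad v=\sum_kv_k .$$
Here $\xi$ is uniform on $\{0,1\}$, $v_k$ is uniform on the $L^2$-ball of radius $r_k=ck^{-1}\ell_k^r$ in $H_k$, and all are independent. Disjointness of supports gives $\|v\|_{H^r}^2\lesssim\sum_k\ell_k^{-2r}r_k^2$. Thus $\|u\|_{H^r}\le M$ for small $c$.

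A radial vortex is a steady Euler flow whose pressure is constant outside its disc. Any combination of disjoint such vortices that converges in $H^r$ is therefore steady. By Galilean invariance, the solution with initial value $u$ is $\xi U+v(x-t\xi U)$. Hence
$$\Psi^\dagger(\xi U+v)=\xi U+\tau^\xi v.\tag{16}$$

**Proof of (a).** Let $R=I-2P_{H_k}$. Let $\iota$ be the affine reflection that replaces $\xi$ by $1-\xi$ and fixes the component orthogonal to $U$. Both maps preserve $\mu$ and commute with $O(H_k)$. By (16),
$$\tfrac14\big(\Psi^\dagger(u)-\Psi^\dagger(Ru)+\Psi^\dagger(\iota u)-\Psi^\dagger(R\iota u)\big)=\tfrac12(I+\tau)P_{H_k}u .$$
The map $B=\frac12(I+\tau)$ projects $H_k$ onto its first $m_k$ basis vectors. The uniform law on a ball is sub-Gaussian at the scale of its coordinate variance. So $H_k$ is an anisotropic block with
$$g=1,\qquad\kappa=0,\qquad\sigma^2=r_k^2/(2m_k+2),$$
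and an absolute constant $K$.

Since $O_\#\mu=\mu$ for all $O\in O(H_k)$, Proposition 2(i) applies to $\mu$ itself. Take $t=1/10$ and the least $k$ with $m_k^2\ge C_1S$, where $C_1\ge16$ is large. With probability at least $1-4e^{-S}$,
$$\mathrm{Err}(\mu)\gtrsim r_k^2\sim k^{-4r-2}m_k^{-r}\sim S^{-r/2}\log^{-4r-2}(3S).$$

**Proof of (b).** Encode and decode with $U/\|U\|$ and the bases of those $H_k$ with $m_k\le d$. By (16), the coordinates along $U$ and along $V+\tau V$ are unchanged. A coordinate $y$ along $V-\tau V$ satisfies $|y|\le M$ and is mapped to
$$(1-2\xi)y=y-2\big[(y+M\xi)_+-(y-M\xi)_+-M\xi\big].$$
This is a network of depth one and size $O(d)$. Its squared error is at most $\sum_{m_k>d}r_k^2\lesssim d^{-r}$. ∎
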